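# The Total Cost of Inexact FISTA-like Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact accelerated proximal gradient methods for minimizing $f(x)+g(Kx)+h(x)$ use gradients of $f$ in an outer loop and products with $K$ in an inner loop. Their error rules preserve the outer cost $O(\varepsilon^{-1/2})$ without tuning, but do not control the inner cost, whose optimal order is $\varepsilon^{-1}$. We determine the best inner cost that an untuned method can have.

First, relative error rules can force $\Omega(\varepsilon^{-3/2})$ products, for every linear-span inner solver and every warm start. Second, we give a method that knows neither the constants of the problem nor the target accuracy. Its number of gradients has the optimal order in every Hölder class. Its number of products exceeds the tuned optimum by a factor $O(\sqrt{\log Q/\log\log Q})$, where $Q$ is the ratio between the distance to a solution and an initial underestimate of it. This factor disappears if the accuracy is supplied. Third, no deterministic method that keeps the outer rate of FISTA at all accuracies can improve this factor.

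**Keywords:** Inexact Proximal Gradient, Oracle Complexity, Parameter-Free Methods

## 1. Introduction

We study the cost of solving

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+\phi(x)\},\qquad \phi(x):=g(Kx)+h(x), \tag{1}$$

with $K\in\mathbb R^{m\times n}$, under the following hypotheses. All norms are Euclidean.

**Assumption 1.** *Problem (1) has a minimizer $x_*$, and*

- *$f:\mathbb R^n\to\mathbb R$ is convex, and there are $\nu\in[0,1]$ and $L>0$ such that, for all $x,y$,*
$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le \tfrac{L}{1+\nu}\|x-y\|^{1+\nu}.$$
*If $\nu=0$, then $\nabla f(y)$ denotes a subgradient;*
- *$g:\mathbb R^m\to\mathbb R$ is convex and $M$-Lipschitz, and $h$ is proper, closed and convex.*

The main case is $\nu=1$. In tomography with total variation regularization, $f$ is an expensive data term and $K$ is a cheap difference operator. The proximal operator of $\phi$ has no closed form, so FISTA [1] is run with an inner solver [2].

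Two costs therefore matter. An *outer call* evaluates $f$ and $\nabla f$ at a point. An *inner call* is a product with $K$ or $K^T$, together with $O(1)$ evaluations of $g$, $h$ and their proximal operators. We call $x$ an *$\varepsilon$-solution* if $F(x)-F(x_*)\le\varepsilon$. For $R\ge\|x_0-x_*\|$ and $\Gamma\ge M\|K\|$, put

$$N:=\Big(\frac{LR^{1+\nu}}{\varepsilon}\Big)^{\frac{2}{1+3\nu}},\qquad T:=\frac{\Gamma R}{\varepsilon}. \tag{2}$$

Thus $N=R\sqrt{L/\varepsilon}$ when $\nu=1$. In high dimension, $\Omega(N)$ outer calls and $\Omega(T)$ inner calls are necessary [13, 14, 17]. For $\nu=1$, the sliding method of Lan and Ouyang [9] attains both orders when its parameters are tuned to the problem and to $\varepsilon$.

Inexact FISTA-like methods avoid such tuning by stopping the inner solver with a computable error rule. The rule may be absolute [18, 20] or relative [3, 12]. Grillo, Helou and Santos [7] added an adaptive line search, and a delayed credit that turns the slack of one iteration into tolerance for the next. They prove the outer rate $O(1/k^2)$. Their experiments show that the choice of rule changes the inner cost severalfold, which raises the question addressed here:

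> How small can the inner cost be for a method that keeps the outer rate of FISTA without being tuned to the problem or to the accuracy?

Li and Wang [10] obtain a near-optimal total cost under an additional quadratic growth property. Wu et al. [21] give a parameter-free sliding method for two terms accessed through (sub)gradients. With a single subgradient oracle, the methods of [4, 6, 11] adapt to an unknown distance at the price of logarithmic or doubly logarithmic factors. Lower bounds on that price are known for stochastic oracles [5] and for methods whose iterates grow at most exponentially [11].

**Contributions** Let
$$\Psi(Q):=\sqrt{\frac{3+\log Q}{\log(3+\log Q)}},\qquad Q\ge1 .$$

(i) The rules of [3, 7] are polynomially suboptimal, whatever linear-span inner solver is used (Theorem 1). With no absolute tolerance, the rule of [3] and the option recommended in [7] can require $\Omega(\varepsilon^{-3/2})$ inner calls. With the full credit of [7], the bound is $\Omega(\varepsilon^{-5/4})$.

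(ii) There is a method that knows none of $\nu,L,M,\|K\|,R,\varepsilon$ and needs $O(N)$ outer calls and $O(N+\Psi(R/r_0)T)$ inner calls, up to additive polylogarithmic terms (Theorem 2). Here $r_0$ is an initial underestimate of $R$. If $\varepsilon$ is given, the factor $\Psi$ disappears (Corollary 1).

(iii) The factor $\Psi$ is necessary for every deterministic method with the optimal outer rate, even if $L$ and $\Gamma$ are known (Theorem 3). Hence the two optimal costs cannot be attained together, uniformly in the unknown distance.

Our method borrows several tools: smoothing [15, 9], relative inner accuracy for a smooth term [12, 8], a descent test with tolerance [16], and certified underestimates of the distance [6]. The credit of [7] suggested the way we pay for smoothing. The main new device is a search for the distance that reuses one descent direction across scales.

## 2. Inner cost of the known error rules

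In this section $\nu=1$. We write $s\in\partial_\gamma\phi(x)$ if $\phi(u)\ge\phi(x)+\langle s,u-x\rangle-\gamma$ for all $u$.

**Framework 1.** *Let $\kappa\ge1$, $b\ge0$, $z_0=x_0$, $W_0=0$ and $W_k:=\lambda_kt_k^2$. For $k\ge1$, the parameters satisfy*
$$t_k\ge1,\qquad (1-t_k^{-1})W_k\le W_{k-1},\qquad 0\le L_k\le\lambda_k^{-1},\qquad \lambda_kL,\ t_k/k\in[\kappa^{-1},\kappa].$$
*The iterates satisfy $s_k\in\partial_{\gamma_k}\phi(x_k)$ and*
$$y_k=(1-t_k^{-1})x_{k-1}+t_k^{-1}z_{k-1},\qquad w_k=y_k-\lambda_k(\nabla f(y_k)+s_k),\qquad z_k=z_{k-1}+t_k(w_k-y_k).$$
*The error rule is*
$$e_k:=\gamma_k+\frac{\|x_k-w_k\|^2}{2\lambda_k}\le\frac12\Big(\frac1{\lambda_k}-L_k-\frac L\kappa\Big)\|x_k-y_k\|^2+\delta_{k-1}+\zeta_k. \tag{3}$$
*The tolerances $\delta_k,\zeta_k\ge0$ obey $W_1\delta_0+\sum_kW_k\zeta_k\le b^2$ and $W_{k+1}\delta_k\le W_k\Delta_k$ for $k\ge1$, where*
$$\Delta_k:=\tfrac{L_k}2\|x_k-y_k\|^2-D(x_k,y_k)+(1-t_k^{-1})\big(D(x_{k-1},y_k)+E_k(x_{k-1})\big),$$
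$$E_k(u):=\phi(u)-\phi(x_k)-\langle s_k,u-x_k\rangle+\gamma_k\ge0 .$$
*The credit is called* short *if, in addition, $W_{k+1}\delta_k\le W_k\frac{L_k}2\|x_k-y_k\|^2$ for $k\ge1$.*

Taking $\zeta_k=0$, $\lambda_k=\tau/L_k$ and $w_k=x_k-\lambda_kv_k$ recovers [7, Framework 1] under Assumptions 2 and 3 of that paper. The rule of [3] (with $\alpha>0$) has short credit, as does the option labeled `a` in [7]. The terms $\zeta_k$ allow summable absolute tolerances of the kind used in [20].

**Definition 1.** *Let $x_0=0$. A coordinate of $\mathbb R^n$ or $\mathbb R^m$ becomes* active *when it is first nonzero in some $\nabla f(y_k)$ or in a product with $K$ or $K^T$. A realization of Framework 1 is* zero-respecting *if $x_k$, $s_k$ and the arguments of all products are supported on the coordinates active at the time.*

Below, $g=\Gamma\|\cdot\|$ and $h=0$, so the proximal operators activate nothing. Definition 1 then covers every linear-span inner solver, with unlimited memory and any warm start.

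The first lemma shows that a slowly moving coordinate adds little tolerance, however far it has to travel.

**Lemma 1.** *Write $x=(\hat x,\tilde x)\in\mathbb R\times\mathbb R^{n-1}$ and let $x_0=0$. Suppose that $f(x)=\hat f(\hat x)+\tilde f(\tilde x)$, that $\phi$ depends only on $\tilde x$, and that $\tilde F:=\tilde f+\phi$ has minimum $0$ at $\tilde x_*$. Suppose also that $\hat f$ is $\sigma$-Lipschitz, and affine on an interval containing $\hat x_{i-1}$ and $\hat y_i$ for all $i\le k$. Then*
$$W_k\tilde F(\tilde x_k)+\frac{L}{4\kappa}\sum_{i=1}^kW_i\|x_i-y_i\|^2\le\frac12\|\tilde x_*\|^2+b^2+\frac{\kappa\sigma^2}{L}\sum_{i=1}^kW_i .$$

*Proof.* We adapt [7, Lemmas 2 and 3]. Expanding the definitions gives, for all $u$,
$$F(u)-F(x_i)=\frac{\|u-w_i\|^2-\|u-y_i\|^2+\|x_i-y_i\|^2}{2\lambda_i}-e_i-D(x_i,y_i)+D(u,y_i)+E_i(u).$$
The same identity holds for the second block alone.

Let $S_i:=\frac12(\lambda_i^{-1}-L_i)\|x_i-y_i\|^2-e_i+\Delta_i$. Split it by blocks as $\hat S_i+\tilde S_i$, assigning $\gamma_i$ and $E_i$ to the second block. Combine the identity for that block at $u=\tilde x_{i-1}$ and at $u=\tilde x_*$, with weights $(1-t_i^{-1})W_i$ and $t_i^{-1}W_i$. Since $\|u-w_i\|^2-\|u-y_i\|^2$ is affine in $u$, we get
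$$W_i\tilde F(\tilde x_i)+\tfrac12\|\tilde z_i-\tilde x_*\|^2+W_i\tilde S_i\le W_{i-1}\tilde F(\tilde x_{i-1})+\tfrac12\|\tilde z_{i-1}-\tilde x_*\|^2. \tag{4}$$

Because $\phi$ does not depend on $\hat x$, we have $\hat s_i=0$, and so $|\hat y_i-\hat w_i|\le\lambda_i\sigma$. The first block contributes nothing to $D(x_{i-1},y_i)$. Therefore
$$\hat S_i\le\frac{|\hat x_i-\hat y_i|^2-|\hat x_i-\hat w_i|^2}{2\lambda_i}\le\sigma|\hat x_i-\hat y_i|\le\frac L{4\kappa}\|x_i-y_i\|^2+\frac{\kappa\sigma^2}L .$$
Together with (3), this gives
$$\tilde S_i\ge\frac L{4\kappa}\|x_i-y_i\|^2-\frac{\kappa\sigma^2}L+\Delta_i-\delta_{i-1}-\zeta_i .$$
Now sum (4) and use $\sum_{i\le k}W_i(\Delta_i-\delta_{i-1}-\zeta_i)\ge-b^2$. □

**Theorem 1.** *For each $\kappa$ there is $c>0$ with the following property. Let $L,\Gamma,R>0$ and $0\le b\le cR$, and let $\varepsilon$ be sufficiently small. Consider problems (1) with $L$-smooth $f$, $\|K\|\le1$, $g=\Gamma\|\cdot\|$, $h=0$, $x_0=0$ and $\|x_*\|\le R$.*

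*(a) On one such problem, every zero-respecting realization of Framework 1 makes at least*
$$c\,T\min\{\sqrt N,R/b\}$$
*inner calls before some $x_k$ is an $\varepsilon$-solution.*

*(b) On another such problem, every zero-respecting realization with short credit makes at least*
$$c\,\sqrt N\,T\min\{\sqrt N,R/b\}$$
*inner calls before some $x_k$ is an $\varepsilon$-solution.*

*Proof.* All constants below depend only on $\kappa$, and $C$ may change from line to line. Put $B:=b+R/\sqrt N$. The problems have the form in Lemma 1, with $\|\tilde x_*\|=B$.

*The first block.* Let $\sigma:=8\varepsilon/R=8LR/N^2$. Let the derivative of $\hat f$ equal $-\sigma$ on $(-\infty,R/2]$, then increase with slope $L$ until it vanishes, and then remain zero. For small $c$ and $\varepsilon$, there is a minimizer of norm at most $R$.

Let $\bar k:=\lfloor c_0N\rfloor$, with $c_0\le1$ so small that $\hat z_k\le\sigma\sum_{i\le k}\lambda_it_i\le R/8$ for $k\le\bar k$. We claim that, for $k\le\bar k$, we have $\hat x_k\le R/4$ and
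$$\frac{k^2}L\tilde F(\tilde x_k)+\sum_{i\le k}i^2\|x_i-y_i\|^2\le CB^2. \tag{5}$$

Suppose that $\hat x_i\le R/4$ for $i<k$. Then $\hat y_i\le R/4$ for $i\le k$. Lemma 1 gives (5), because $\sigma^2N^3/L^2=64R^2/N$. Moreover,
$$\hat x_i\le\max\{\hat x_{i-1},R/8\}+\|x_i-y_i\| .$$
By (5) and the Cauchy–Schwarz inequality, $\hat x_k\le R/8+CB\le R/4$. This proves the claim by induction.

Thus $F(x_k)-F(x_*)\ge\sigma R/4>\varepsilon$ for $k\le\bar k$. It remains to count the inner calls in these iterations.

*The second block.* Fix integers $I\ge0$ and $J,\ell\ge1$. The coordinates form a comb, with a spine $u_1,\dots,u_{I+J}$ and teeth $q_{j,1},\dots,q_{j,\ell}$ for $1\le j\le J$. Define $\theta>0$ by
$$4J^2\theta^2(I+2J)=B^2 .$$
Put $u_0:=2J\theta$ and $q_{j,0}:=u_{I+j}/\sqrt\ell$. Let $\theta_i=0$ for $i<I$ and $\theta_i=\theta$ otherwise, and set
$$\tilde f:=\frac L8\sum_{i=0}^{I+J-1}(u_i-u_{i+1}-\theta_i)_+^2,\qquad (Kx)_{j,i}:=\frac{q_{j,i-1}-q_{j,i}}2\quad(1\le i\le\ell).$$
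Then $\tilde f$ is convex and $L$-smooth, and $\|K\|\le1$. The point with all $u_i=2J\theta$ and $Kx=0$ has $\tilde F=0$ and norm $B$. By the Cauchy–Schwarz inequality,
$$q_{j,\ell}=0\quad\Longrightarrow\quad\phi(x)\ge\frac{\Gamma|u_{I+j}|}{2\ell}. \tag{6}$$

Only gradients activate spine coordinates, in order and at most one per iteration. After $u_{I+j}$ becomes active, at least $\ell$ inner calls are needed to activate $q_{j,\ell}$.

*Proof of (a).* Take $I=0$, $J=1$ and $\ell=\lfloor c_1\Gamma N^2/(LB)\rfloor$. If $q_{1,\ell}=0$, then (6) gives
$$\tilde F\ge\min\Big\{\frac{L\theta^2}{32},\frac{\Gamma\theta}{4\ell}\Big\}.$$
For small $c_1$ and large $N$, this exceeds the bound on $\tilde F(\tilde x_{\bar k})$ in (5). Hence at least $\ell$ inner calls are made. Since $\Gamma N^2/(LB)=TR/B$, part (a) follows.

*Proof of (b).* Take $J=\lfloor c_2N\rfloor$, $I=C_1J$ and $\ell=\lfloor\Gamma/(L\theta)\rfloor$. Here $C_1\ge2$ is a large integer fixed below, and $c_2$ is small in terms of $C_1$. Note that $B^2\le8J^2I\theta^2$.

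If $u_{I+J}=0$, then
$$\tilde F\ge\frac{LJ^2\theta^2}{8(I+J)}\ge\frac{LB^2}{128I^2}.$$
For small $c_2$, inequality (5) excludes this at $x_{\bar k}$. So each $u_{I+j}$ is activated in some iteration $k_j$, and $I<k_1<\dots<k_J\le\bar k$.

Call tooth $j<J$ *late* if $q_{j,\ell}$ is still inactive when $x_k$ is delivered, where $k=k_{j+1}$. We show that a late tooth forces
$$e_k/L+\|x_k-y_k\|^2\ge\theta^2/C. \tag{7}$$
Since $\|y_k-w_k\|\le\|x_k-y_k\|+\sqrt{2\lambda_ke_k}$, inequality (7) is immediate unless
$$\|x_k-y_k\|\le\theta/2\quad\text{and}\quad\|y_k-w_k\|\le\lambda_kL\theta/4 .$$
Assume both bounds. The gradient at $y_k$ activates $u_{I+j+1}$, so $u_{I+j}>\theta$ at $y_k$ and $u_{I+j}\ge\theta/2$ at $x_k$. By (6), $\phi(x_k)\ge L\theta^2/4$.

Let $d$ be the vector supported on the teeth whose entries are the differences $q_{j',i}-q_{j',0}$ at $x_k$. Then $K(x_k-d)=0$ and $\|d\|\le2\ell\|Kx_k\|$. On the teeth, $\nabla f$ vanishes, so $s_k=(y_k-w_k)/\lambda_k$ there. The inequality $E_k(x_k-d)\ge0$ gives
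$$\phi(x_k)\le\langle s_k,d\rangle+\gamma_k\le\frac{L\theta\ell}2\|Kx_k\|+\gamma_k\le\frac{\phi(x_k)}2+\gamma_k .$$
Hence $e_k\ge\gamma_k\ge L\theta^2/8$, which proves (7).

With short credit, (3) and (5) imply
$$\sum_{k\le\bar k}k^2\big(e_k/L+\|x_k-y_k\|^2\big)\le CB^2 .$$
By (7), the number of late teeth is at most $CB^2/(I^2\theta^2)\le8CJ/C_1$. We choose $C_1$ so that this is at most $J/4$.

At least $J/2$ teeth $j<J$ are therefore not late. Each takes $\ell$ inner calls during iterations $k_j,\dots,k_{j+1}$, and each iteration lies in at most two of these ranges. So there are at least $J\ell/4$ inner calls. Since $\theta$ has order $BN^{-3/2}$, this number has order $\Gamma N^{5/2}/(LB)=\sqrt N\,TR/B$. □

**Remark 1.** For $b=0$, the two bounds have orders $\varepsilon^{-5/4}$ and $\varepsilon^{-3/2}$. For fixed $b>0$, short credit still costs $\Omega(\varepsilon^{-5/4})$, while the full credit loses a factor of order $R/b$. Thus $b$ acts as a guess of the distance, and the loss is linear in the underestimate. The next section replaces this loss by $\Psi$.

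## 3. Inexact FISTA-like algorithms with optimal cost

Let $g_\mu(p):=\min_q\{g(q)+\|q-p\|^2/(2\mu)\}$ be the Moreau envelope of $g$. It is convex, $\mu^{-1}$-smooth and nonincreasing in $\mu$, and
$$g_\mu\le g\le g_\mu+\mu M^2/2. \tag{8}$$
One proximal evaluation gives its value and gradient. Put $\phi_\mu:=g_\mu\circ K+h$ and $F_\mu:=f+\phi_\mu$. We apply a relative error rule to $\phi_\mu$ instead of $\phi$.

**Definition 2.** *Let $\psi:=\langle\nabla f(y),\cdot\rangle+\phi_\mu$. We write $(x,w)\in\mathcal J_\mu(y,\lambda)$ if, for all $u$,*
$$\psi(x)+\frac{\|x-y\|^2}{4\lambda}\le\psi(u)+\frac{\|u-y\|^2-\|u-w\|^2}{2\lambda}. \tag{9}$$

### 3.1. Evaluation of the error rule

**Lemma 2.** *Given $\nabla f(y)$, a pair in $\mathcal J_\mu(y,\lambda)$ can be found with $O(1+\|K\|\sqrt{\lambda/\mu})$ inner calls, without knowing $\|K\|$.*

*Proof.* We use a standard accelerated scheme [19]. Let
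$$G:=g_\mu\circ K,\qquad \chi(u):=\langle\nabla f(y),u\rangle+h(u)+\frac{\|u-y\|^2}{4\lambda}.$$
For an integer $q\ge1$, put $b_i:=4\lambda i/(q(q+1))$ and $B_i:=b_1+\dots+b_i$, so that $B_q=2\lambda$. Start from $\Phi_0:=\frac12\|\cdot-y\|^2$ and $\xi_0=v_0=y$. For $i=1,\dots,q$, let $G_i$ be the linearization of $G$ at $p_i:=(B_{i-1}\xi_{i-1}+b_iv_{i-1})/B_i$, and set
$$\Phi_i:=\Phi_{i-1}+b_i(G_i+\chi),\qquad v_i:=\operatorname{argmin}\Phi_i,\qquad \xi_i:=\frac{B_{i-1}\xi_{i-1}+b_iv_i}{B_i}.$$
Each step takes $O(1)$ inner calls. Run the scheme for $q=1,2,4,\dots$ until the computable inequality
$$B_i(G+\chi)(\xi_i)\le\Phi_i(v_i) \tag{10}$$
holds at $i=q$.

The function $\Phi_q$ is $2$-strongly convex, and $\Phi_q\le2\lambda\psi+\|\cdot-y\|^2$. Thus
$$\Phi_q(v_q)\le2\lambda\psi(u)+\|u-y\|^2-\|u-v_q\|^2,$$
and (10) yields (9) for $(x,w)=(\xi_q,v_q)$.

Suppose that $q^2\ge8\lambda\|K\|^2/\mu$. Then $B_i/b_i^2\ge q^2/(8\lambda)\ge\|K\|^2/\mu$. Inequality (10) is trivial for $i=0$. If it holds for $i-1$, then
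$$\begin{aligned}\Phi_i(v_i)&\ge B_{i-1}(G_i+\chi)(\xi_{i-1})+b_i(G_i+\chi)(v_i)+\tfrac12\|v_i-v_{i-1}\|^2\\&\ge B_i(G_i+\chi)(\xi_i)+\frac{B_i^2}{2b_i^2}\|\xi_i-p_i\|^2\ \ge\ B_i(G+\chi)(\xi_i).\end{aligned}$$
So the doubling stops at the first such $q$, or earlier. □

### 3.2. IFISTA with smoothing on credit

Algorithm 1 backtracks on the stepsize $\lambda$ and on an estimate $\hat M$ of $M$. This estimate starts at any $M_0>0$ and is shared by all calls of the algorithm. Enlarging $M$ if necessary, we assume that $M\ge M_0$.

Increasing $\mu$ is free in the analysis, whereas decreasing it forces us to pay the current smoothing error. We therefore let $\mu$ grow with the weight $V$ accumulated since the last change of $\hat M$.

---
**Algorithm 1:** $\mathrm{Run}(z_0,\bar W,\eta)$

**Data:** $z_0\in\mathbb R^n$, $\bar W>0$, $\eta>0$.

Set $x=z=z_0$, $W=V=0$ and $\lambda=\bar W$. While $W<\bar W$:

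1. Let $a>0$ solve $a^2=\lambda(W+a)$. Set $W^+=W+a$ and $y=(Wx+az)/W^+$.
2. Set $\mu=\dfrac{\eta(V+a)}{W^+\hat M^2}$ and compute $(x^+,w)\in\mathcal J_\mu(y,\lambda)$ by Lemma 2.
3. If $g(Kx^+)-g_\mu(Kx^+)>\mu\hat M^2/2$, double $\hat M$, set $V=0$ and go to line 2.
4. If $D(x^+,y)>\dfrac{\|x^+-y\|^2}{4\lambda}+\dfrac{\eta a}{2W^+}$, divide $\lambda$ by $4$ and go to line 1.
5. Set $z\leftarrow z+\frac{W^+}a(w-y)$, $x\leftarrow x^+$, $V\leftarrow V+a$ and $W\leftarrow W^+$.

**Result:** $(x,z)$.

---

Since $\lambda\le\bar W$ and $W<\bar W$, every trial has $W^+\le3\bar W$.

**Lemma 3.** *The result of Algorithm 1 satisfies, with some $W\in[\bar W,3\bar W]$ and for all $u$,*
$$2W\big(F(x)-F(u)-\eta\big)\le\|u-z_0\|^2-\|u-z\|^2. \tag{11}$$
*Moreover, $\|z-x_*\|\le Z$ and $\|x-x_*\|\le6Z$, where $Z^2:=\|z_0-x_*\|^2+6\bar W\eta$.*

*Proof.* Consider an accepted step, and let $z^+$ be the new value of $z$. By (9), line 4 and the convexity of $f$, every $v$ satisfies
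$$F_\mu(x^+)\le F_\mu(v)+\frac{\|v-y\|^2-\|v-w\|^2}{2\lambda}+\frac{\eta a}{2W^+}.$$
Take $v=(Wx+au)/W^+$. Then $v-y=a(u-z)/W^+$ and $v-w=a(u-z^+)/W^+$, so
$$W^+F_\mu(x^+)+\tfrac12\|u-z^+\|^2\le WF_\mu(x)+aF(u)+\tfrac12\|u-z\|^2+\tfrac{\eta a}2. \tag{12}$$
The term $WF_\mu(x)$ is absent at the first step.

Let $\mu'$ be the smoothing parameter of the last accepted step. Immediately after that step, line 3 guarantees
$$WF(x)\le WF_{\mu'}(x)+\eta V/2. \tag{13}$$
We claim that, at the same moment,
$$W\big(F_{\mu'}(x)-F(u)\big)+\tfrac12\|u-z\|^2\le\tfrac12\|u-z_0\|^2+\eta(W-V/2). \tag{14}$$
For the first step this is (12). For a later step there are two cases.

- If $\hat M$ has not changed, then $\mu\ge\mu'$, because $V\le W$. Hence $F_\mu(x)\le F_{\mu'}(x)$, and (12) preserves (14).
- If $\hat M$ has changed, use $F_\mu(x)\le F(x)$ and (13). This adds $\eta V/2$ with the old value of $V$. The new value is $a$, so (12) again preserves (14).

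Together, (13) and (14) give (11) after every accepted step. Taking $u=x_*$ shows that $\|z-x_*\|\le Z$ throughout.

Finally, (9) at $u=x^+$ gives $\|x^+-w\|\le\|x^+-y\|/\sqrt2$. Hence $\|x^+-w\|\le\frac52\|w-y\|$. Since $W^+w=Wx+az^+$ and $W^+(w-y)=a(z^+-z)$, it follows that
$$W^+\|x^+-x_*\|\le W\|x-x_*\|+aZ+5aZ.$$
Summing over the accepted steps gives $\|x-x_*\|\le6Z$. □

**Lemma 4.** *Let $n_*:=(16L^2\bar W^{1+\nu}/\eta^{1-\nu})^{1/(1+3\nu)}$. Algorithm 1 makes $O(1+n_*)$ outer calls. It makes $O(1+n_*+\Gamma\sqrt{\bar W/\eta})$ inner calls, plus $O(1)$ for each doubling of $\hat M$. Over all calls of the algorithm there are at most $\log_2(2M/M_0)$ doublings.*

*Proof.* By (8), line 3 rejects only if $\hat M<M$. Thus $\hat M\le2M$, which bounds the number of doublings. These rejections need no new outer call.

Write $\lambda=\bar W/p^2$, where $p$ starts at $1$ and doubles at each rejection in line 4. Then $a/W^+=\sqrt{\lambda/W^+}\ge1/(2p)$. Put $\varrho:=\|x^+-y\|$. By the weighted arithmetic–geometric mean inequality, the right side of the test in line 4 is at least
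$$\Big(\frac{p^2\varrho^2}{4\bar W}\Big)^{\frac{1+\nu}2}\Big(\frac\eta{4p}\Big)^{\frac{1-\nu}2}=\Big(\frac p{n_*}\Big)^{\frac{1+3\nu}2}L\varrho^{1+\nu}.$$
So line 4 never rejects when $p\ge n_*$, and always $p\le\max\{1,2n_*\}$. Each accepted step increases $\sqrt W$ by at least $a/(2\sqrt{W^+})=\sqrt{\bar W}/(2p)$. This proves the outer bound.

By Lemma 2 and $\lambda W^+=a^2$, one trial takes
$$O\Big(1+\frac{\|K\|\hat M}{\sqrt\eta}\cdot\frac a{\sqrt{V+a}}\Big)$$
inner calls. We sum $\hat Ma/\sqrt{V+a}$ over the three kinds of trial.

- The accepted steps with a common value of $\hat M$ contribute at most $2\hat M\sqrt{3\bar W}$, since $a/\sqrt{V+a}\le2(\sqrt{V+a}-\sqrt V)$.
- For each value of $\hat M$, line 3 rejects at most once. That trial contributes at most $\hat M\sqrt{3\bar W}$.
- A rejection in line 4 contributes at most $2M\sqrt a\le2M(3\lambda\bar W)^{1/4}$, and $\lambda$ decreases geometrically from $\bar W$.

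The distinct values of $\hat M$ sum to at most $4M$. The total is therefore $O(M\sqrt{\bar W})$. □

**Corollary 1.** *Let $\varepsilon,r_0>0$ be given and let $R\ge\max\{r_0,\|x_0-x_*\|\}$. The calls $\mathrm{Run}(x_0,2^jr_0^2/\varepsilon,\varepsilon/2)$, $j=0,1,\dots$, produce an $\varepsilon$-solution within*
$$O\big(N+\log(2R/r_0)\big)\ \text{ outer calls and }\ O\big(N+T+\log(2R/r_0)+\log(2M/M_0)\big)\ \text{ inner calls.}$$

*Proof.* By (11), the first call with $\bar W\ge R^2/\varepsilon$ suffices. It has $\bar W\le2R^2/\varepsilon$. In Lemma 4, both $n_*$ and $\Gamma\sqrt{\bar W/\eta}$ grow by a factor of at least $\sqrt2$ from one call to the next. □

### 3.3. Removing the target accuracy

Without $\varepsilon$, we must estimate the distance. Algorithm 2 maintains a point $\bar x$ and numbers $\sigma,r$ with
$$F(\bar x)-F(x_*)\le\sigma R,\qquad \|\bar x-x_*\|\le12R,\qquad r_0\le r\le R. \tag{15}$$
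Each stage halves $\sigma$.

A decrease of $F$ below $F(\bar x)$ certifies a lower bound on $R$. We seek such a decrease by probing at a scale $\rho$ with an effort $\theta$. A failed probe improves a direction $d$, which is then reused at larger scales. Small efforts are paired with large scales, so that inexpensive successes skip many scales.

---
**Algorithm 2:** IFISTA with distance search

**Data:** $x_0\in\mathbb R^n$ and arbitrary $L_0,M_0,r_0>0$.

Set $(\bar x,z)=\mathrm{Run}(x_0,\,1/L_0,\,L_0r_0^2/2)$, $r=\max\{r_0,\|z-x_0\|/3\}$ and $\sigma=4L_0r$. Repeat the following *stage*.

1. Set $d=0$ and $S=0$.
2. While $S\le576$, perform *rounds* $j=1,2,\dots$:
   - Set $d'=d$ and $\vartheta=0$.
   - For $\theta=2^{-j},2^{-j+1},\dots,1$, set $\rho=8r/\theta$ and make the *probe*
   $$(x,z)=\mathrm{Run}(\bar x+\rho d,\ \theta^2\rho/\sigma,\ \sigma\rho/8).$$
   If $F(x)\le F(\bar x)-\sigma\rho/4$ (*success*), set $r=\rho/4$ and leave this loop. Otherwise (*failure*), set $d'=(z-\bar x)/\rho$ and $\vartheta=\theta$.
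   - Set $d=d'$ and $S\leftarrow S+\vartheta^2$.
3. Set $(x,z)=\mathrm{Run}(x_0,\,16r/\sigma,\,\sigma r/32)$. If $F(x)<F(\bar x)$, set $\bar x=x$.
4. Halve $\sigma$.

---

Fix any $R\ge\max\{r_0,\|x_0-x_*\|\}$. Within a stage, let $\vartheta_j$ be the final value of $\vartheta$ in round $j$.

**Lemma 5.** *Every stage terminates, and (15) holds at the beginning of each stage. Within a stage,*
$$\sum_j\vartheta_j^2\le577,\qquad\sum_{j:\,\vartheta_j>0}\log\frac1{\vartheta_j}\le\log\frac R{r_0}, \tag{16}$$
*and all but at most $577$ rounds multiply $r$ by at least $2$.*

*Proof.* The initial call has $Z\le2R$ in Lemma 3. Thus $\|\bar x-x_*\|\le12R$ and $\|z-x_0\|\le3R$, so $r\le R$. By (11),
$$F(\bar x)-F(x_*)\le L_0r_0^2/2+L_0R\|z-x_0\|\le4L_0rR .$$
This gives (15) initially.

Assume (15) at the beginning of a stage. A success implies $\sigma\rho/4\le F(\bar x)-F(x_*)\le\sigma R$, so $r\le R$ is preserved.

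If $\vartheta_j=0$, round $j$ multiplies $r$ by $2^{j+1}$. If $\vartheta_j>0$, it multiplies $r$ by $1/\vartheta_j$, and its last failed probe has $\rho$ equal to $8$ times the new value of $r$. The case $\vartheta_j=1$ occurs at most $577$ times. These facts give termination, (16) and the last assertion.

The call in line 3 also has $Z\le2R$, so $\|\bar x-x_*\|\le12R$ is preserved. It remains to show that $F(\bar x)-F(x_*)\le\sigma R/2$ after line 3. We may assume that this fails at the beginning of the stage.

Put $d_*:=(x_*-\bar x)/R$, so that $\|d_*\|\le12$. By convexity,
$$F(\bar x+\rho d_*)\le F(\bar x)-\sigma\rho/2\qquad(0<\rho\le R).$$
For a failed probe with $\rho\le R$, apply (11) at $u=\bar x+\rho d_*$. Since $F(x)-F(u)-\eta>\sigma\rho/8$, we obtain
$$\|d'-d_*\|^2\le\|d-d_*\|^2-\theta^2/4. \tag{17}$$

If the final value of $r$ were at most $R/8$, then (17) would apply to every update of $d$. This would give $0\le144-S/4<0$. Hence $r>R/8$, and (11) for the call in line 3 yields
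$$F(x)-F(x_*)\le\frac{\sigma R^2}{32r}+\frac{\sigma r}{32}\le\frac{\sigma R}2.\qquad\square$$

**Theorem 2.** *Let Assumption 1 hold with $M\ge M_0$, and let $R\ge\max\{r_0,\|x_0-x_*\|\}$. For $0<\varepsilon\le L_0r_0^2$, put $\Lambda:=\log(3L_0R^2/\varepsilon)$. The point $\bar x$ of Algorithm 2 is an $\varepsilon$-solution after*
$$O(N+\Lambda^2)\quad\text{outer calls}$$
*and*
$$O\big(N+\Lambda^2+\log(2M/M_0)+\Psi(R/r_0)\,T\big)\quad\text{inner calls.}$$
*The implied constants are absolute.*

*Proof.* Put $N(\sigma):=(LR^\nu/\sigma)^{2/(1+3\nu)}$, so that $N=N(\varepsilon/R)$. A probe has $\bar W=8\theta r/\sigma$ and $\eta=\sigma r/\theta$. Its two main cost terms in Lemma 4 are
$$n_*=O\Big(N(\sigma)\big(\theta^2(r/R)^{2\nu}\big)^{\frac1{1+3\nu}}\Big),\qquad \Gamma\sqrt{\bar W/\eta}=\frac{\sqrt8\,\Gamma\theta}\sigma. \tag{18}$$
Within a round, both grow by a factor of at least $\sqrt2$ per probe. It therefore suffices to count the last probe of each round. Its effort satisfies $\theta_j\le2\vartheta_j+2^{-j}$.

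Let $r^{(j)}$ be the value of $r$ at the beginning of round $j$. By the weighted arithmetic–geometric mean inequality,
$$\big(\theta_j^2(r^{(j)}/R)^{2\nu}\big)^{\frac1{1+3\nu}}\le\theta_j^2+(r^{(j)}/R)^{2/3}.$$
Lemma 5 bounds the sum of the right sides by an absolute constant. Hence the terms $n_*$ of a stage sum to $O(N(\sigma))$.

For the second term in (18), put $P:=3+\log(R/r_0)$. By (16), at most $4P/\log P$ rounds have $0<\vartheta_j\le P^{-1/4}$. Apply the Cauchy–Schwarz inequality to these rounds, and use $\vartheta_j\le P^{1/4}\vartheta_j^2$ for the others. This gives
$$\sum_j\vartheta_j\le\sqrt{\frac{4\cdot577\,P}{\log P}}+577P^{1/4}=O(\Psi(R/r_0)).$$
So the second terms of a stage sum to $O(\Psi(R/r_0)\Gamma/\sigma)$. The call in line 3 obeys the same two bounds.

By (15), only stages with $\sigma>\varepsilon/R$ are needed. Summing geometric series over them gives $O(N)$ and $O(\Psi(R/r_0)T)$. The initial call also obeys these bounds, because it has $\bar W=r_0/\sigma'$ and $\eta=\sigma'r_0/2$ with $\sigma':=L_0r_0\ge\varepsilon/R$.

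It remains to count the $O(1)$ calls charged to each probe. Initially $\sigma\le4L_0R$, so $O(\Lambda)$ stages are needed. A stage that multiplies $r$ by $q$ has $O(1+\log q)$ rounds and $O(1+\log^2q)$ probes. The product of these factors $q$ is at most $R/r_0$, and $\log(R/r_0)\le\Lambda$. Hence there are $O(\Lambda^2)$ probes. The doublings of $\hat M$ give the remaining term. □

**Remark 2.** The outer bound has no multiplicative logarithm, even for $\nu=0$. In that case the outer cost of a probe is quadratic in its effort, like the progress in (17). The inner cost is linear in the effort, and this is the source of $\Psi$.

## 4. A lower bound for all deterministic methods

We now drop Framework 1 and Definition 1. Fix $L,\Gamma,r_0>0$ and $Q>1$. Let $\mathcal P_Q$ be the class of problems (1), in any dimensions, such that

- $f$ is a convex $L$-smooth quadratic, $\|K\|\le1$, $g=\Gamma\|\cdot\|$ and $h=0$;
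- the distance $R$ from $x_0=0$ to the solution set lies in $[r_0,Qr_0]$.

A deterministic method knows $L,\Gamma,r_0,Q$ and the dimensions. It makes outer and inner calls at arbitrary vectors, and may announce a point before the first call and after each call. It is not told $\varepsilon$.

**Definition 3.** *For $\alpha\ge1$, a method is* $\alpha$-fast *if there is $\varepsilon_0>0$ such that, on every problem in $\mathcal P_Q$ and for every $\varepsilon\le\varepsilon_0$, it announces an $\varepsilon$-solution after at most $\alpha R\sqrt{L/\varepsilon}$ outer calls.*

By Theorem 2, Algorithm 2 is $\alpha$-fast with an absolute constant $\alpha$.

**Theorem 3.** *Let $J\ge1$ be an integer with $\lceil30\alpha\sqrt J\rceil^{2J}\le Q$. For every deterministic $\alpha$-fast method, there are arbitrarily small $\varepsilon$ and problems in $\mathcal P_Q$ on which the method makes at least*
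$$\frac{\sqrt J}{80}\cdot\frac{\Gamma R}\varepsilon$$
*inner calls before it announces an $\varepsilon$-solution.*

*Proof.* We construct $J$ paths with a common root. Each is explored first by outer calls and then by inner calls. The outer rate will force the method to finish each path before it can start the inner part of the next.

*The problems.* Let $\beta:=\lceil30\alpha\sqrt J\rceil$, let $n_1$ be a large integer, and put
$$n_j:=\beta^{j-1}n_1,\qquad \omega_j:=\frac L{8Jn_j^2},\qquad \sigma:=\frac{r_0\omega_1}2,\qquad \ell:=\Big\lfloor\frac\Gamma{2\sigma\sqrt J}\Big\rfloor.$$
For large $n_1$ we have $\ell\ge\Gamma/(4\sigma\sqrt J)$.

Path $j$ consists of the nodes
$$p_{j,0},\ p_{j,1},\ \dots,\ p_{j,n_j}=q_{j,0},\ q_{j,1},\ \dots,\ q_{j,\ell},$$
where $p_{j,0}=w$ is the root. We assign masses as follows:

- the root has mass $1$;
- the nodes $q_{j,0}$ and $q_{j,\ell}$ have mass $1/J$;
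- the other nodes $p_{j,i}$ have mass $1/(Jn_j)$;
- the other nodes $q_{j,i}$ have mass $1/(J\ell)$.

The total mass is at most $5$.

Attach orthonormal vectors in $\mathbb R^n$ to the nodes. The *value* of $x$ at a node is its inner product with the attached vector, divided by the square root of the mass. We denote a node and its value by the same symbol. Also choose orthonormal vectors $a_{j,i}\in\mathbb R^m$, and define
$$f_\infty(x):=-\sigma w+\frac L{16}\sum_{j=1}^J\frac1{Jn_j}\sum_{i=1}^{n_j}(p_{j,i-1}-p_{j,i})^2,$$
$$Kx:=\frac1{2\sqrt{J\ell}}\sum_{j=1}^J\sum_{i=1}^\ell(q_{j,i-1}-q_{j,i})\,a_{j,i}.$$
For $1\le j\le J$, problem $j$ has
$$f_j:=f_\infty+\frac{\omega_j}2q_{j,\ell}^2,\qquad F_j:=f_j+\Gamma\|K\cdot\| .$$

The inequality $(s-t)^2\le2s^2+2t^2$ shows that $\|K\|\le1$, and that the quadratic part of $f_j$ is at most $(\frac L4+\frac L{16})\|x\|^2$. So $f_j$ is $L$-smooth.

By the Cauchy–Schwarz inequality along path $j$, the quadratic part of $f_\infty$ is at least $\frac{\omega_j}2(w-q_{j,0})^2$, and $\Gamma\|Kx\|\ge\sigma|q_{j,0}-q_{j,\ell}|$. Writing $d_j:=\sigma/\omega_j$, we get
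$$F_j(x)+\sigma d_j\ge\frac{\omega_j}2(w-q_{j,0}-d_j)^2+\frac{\omega_j}2(q_{j,\ell}-d_j)^2+2\sigma(q_{j,\ell}-q_{j,0})_+ . \tag{19}$$

Both sides vanish at the following point in the span of the node vectors. Its value is $2d_j$ on all paths other than $j$. On path $j$, it decreases linearly from $w=2d_j$ to $q_{j,0}=d_j$ and then stays constant. By (19), every minimizer has $w\ge2d_j$. The distance $R_j$ to the solution set therefore satisfies
$$r_0\le2d_j\le R_j\le5d_j\le Qr_0 .$$

Put $\varepsilon_j:=\sigma d_j/4$. These numbers tend to zero as $n_1\to\infty$, so we may assume that they are at most $\varepsilon_0$. By (19), no point with $q_{j,\ell}=0$ is an $\varepsilon_j$-solution of problem $j$. Also,
$$\alpha R_j\sqrt{L/\varepsilon_j}\le10\alpha\sqrt{8J}\,n_j<n_{j+1},\qquad \frac{\Gamma R_j}{\varepsilon_j}\le\frac{20\Gamma}\sigma. \tag{20}$$

*The resisting oracle.* As in [13], we fix the orthonormal vectors while running the method on $f_\infty$ and $K$. On path $j$, order them as
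$$p_{j,1},\dots,p_{j,n_j},\ a_{j,1},\ q_{j,1},\ \dots,\ a_{j,\ell},\ q_{j,\ell}.$$
Initially only the root vector is fixed. On every path,

- an outer call fixes the next vector if it is one of $p_{j,1},\dots,p_{j,n_j}$;
- a product with $K$ fixes the next vector if it is some $a_{j,i}$;
- a product with $K^T$ fixes the next vector if it is one of $q_{j,1},\dots,q_{j,\ell}$.

Each new vector is chosen orthogonal to the vectors already fixed in its space, and to all queries and announcements so far in that space, including the current query. Every answer then depends only on fixed vectors.

Stop after $J\ell$ inner calls, after $n_{J+1}$ outer calls, or when the method halts, whichever comes first. Fix the remaining vectors by the same rule. This is possible if $n$ and $m$ were chosen large enough.

Until the vector of $q_{j,\ell}$ is fixed, all queried points have $q_{j,\ell}=0$. Up to that time, the simulation coincides with the run on problem $j$, and no $\varepsilon_j$-solution of that problem is announced. By (20) and Definition 3, the simulation cannot reach outer call number $n_{j+1}$ unless this vector has already been fixed.

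On the other hand, $a_{j,1}$ cannot be fixed before outer call number $n_j$. Completing path $j$ thus takes $2\ell$ inner calls between outer calls $n_j$ and $n_{j+1}$, and these intervals are disjoint.

Completing path $J$ would therefore take $2J\ell$ inner calls in total, which exceeds the limit of the simulation. So the whole simulation is a run on problem $J$ in which no $\varepsilon_J$-solution is announced. By (20) and Definition 3, it can only have ended by reaching $J\ell$ inner calls. Finally,
$$J\ell\ge\frac{\sqrt J\,\Gamma}{4\sigma}\ge\frac{\sqrt J}{80}\cdot\frac{\Gamma R_J}{\varepsilon_J}.\qquad\square$$

**Corollary 2.** *Fix a sufficiently large constant $\alpha$. As $Q\to\infty$,*
$$\inf_{\alpha\text{-fast methods}}\ \limsup_{\varepsilon\to0}\ \sup_{\mathcal P_Q}\ \frac{\text{inner calls until an }\varepsilon\text{-solution}}{\Gamma R/\varepsilon}=\Theta\left(\sqrt{\frac{\log Q}{\log\log Q}}\right).$$

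*Proof.* Theorem 3 applies with $J$ of order $\log Q/\log\log Q$. For the upper bound, use Theorem 2 with $L_0=L$ and $M_0=\Gamma$. There $N+\Lambda^2=o(T)$ as $\varepsilon\to0$, uniformly on $\mathcal P_Q$. □

**Remark 3.** Moving the loss to the outer loop is far more expensive. If the overhead in Corollary 2 is to be at most a constant $C$, then Theorem 3 with $J=\lfloor(80C)^2\rfloor+1$ forces
$$\alpha\ge\frac{Q^{1/(2J)}}{31\sqrt J}.$$
A bounded inner overhead thus requires an outer overhead that is polynomial in $Q$.

## 5. Conclusions

For problem (1), the best inner cost compatible with the outer rate of FISTA has order $\Gamma R/\varepsilon$ when the accuracy is known, even if no other constant is. When the accuracy is also unknown, it is larger by a factor of order $\sqrt{\log Q/\log\log Q}$. Purely relative error rules applied to the nonsmooth regularizer miss this cost by a power of $1/\varepsilon$, regardless of the linear-span inner solver. A relative rule applied to an adaptively smoothed regularizer, combined with the distance search, attains it.

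The lower bounds use worst-case operators $K$ in high dimension, so they do not exclude faster methods for a particular operator such as the discrete gradient. Theorem 3 does not cover randomized methods. We have not optimized the constants of Algorithm 2 or tested it numerically.
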